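# A Short Proof of the Mean Squared Error Expansion for Local Polynomial Smoothing in Longitudinal Studies

Claude

*Autonomous unpublished manuscript*

**Summary.** Pan, Ye and Li (2009) gave an expansion of the conditional mean squared error of a covariance-weighted local linear estimator of a longitudinal mean. We derive it from a single limit, by writing the bias and the variance as fitted values of the smoother itself. The stated constants are obtained for kernels supported on $[-1,1]$, and the same argument gives the constants for other kernels and degrees. Besides smoothness and boundedness, we use that a subject seldom has two visits in one smoothing window. This is automatic when visits have a bounded conditional intensity, and the expansion can fail without it. Under these conditions we also give a short proof that the log-innovation variance estimator is consistent, with no compactness assumption. The remaining claim of that paper, consistency of the estimated generalized autoregressive parameters, is shown to be false.

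**Keywords:** Equivalent kernel; Innovation variance; Local likelihood; Longitudinal data; Mean squared error; Modified Cholesky decomposition.

## 1 Introduction

How a kernel smoother should use within-subject correlation has been much discussed in longitudinal data analysis. Lin and Carroll (2000) found that kernel estimating equations do best asymptotically when the correlation is ignored. Chen and Jin (2005) used a generalized inverse so that only correlations among local observations enter the fit. Shimizu (2024) and Noack, Olma and Rothe (2026) treated clusters of growing size, for smoothers without covariance weights.

Pan, Ye and Li (2009), hereafter PYL, combined a variant of the Chen–Jin estimator with the modified Cholesky decomposition of Pourahmadi (1999). Their Theorem 1 expands the conditional mean squared error of the fitted mean. Its proof, written for the local linear fit, follows the moment-matrix method of Ruppert and Wand (1994). Two matrices are replaced by their diagonals, and then a design matrix, a bias vector and the middle factor of a sandwich variance are expanded in turn. Their Theorem 2 asserts consistency of the two fitted covariance functions. For the innovation variances they use a strong law, uniform convergence and subsequences in a compact set, following Chiu, Leonard and Tsui (1996). For the autoregressive parameters the details are omitted.

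In this paper we prove their Theorem 1 from one limit. For a linear smoother, the bias is the result of smoothing the Taylor remainder, and the variance is the result of smoothing the covariances between the responses and the estimator. It is therefore enough to know the limit of a fitted value. No matrix is replaced by its diagonal, no sandwich matrix is expanded, and all degrees are handled together. We state explicitly what the original proof uses tacitly: repeat visits within a window are rare, and the stated constants refer to a linear fit with a kernel supported on $[-1,1]$. None of these restrictions can simply be deleted. We also prove the innovation variance half of their Theorem 2 from one scalar inequality, and we disprove the other half.

The ingredients are known. Equivalent kernels and polynomial reproduction are described by Fan and Gijbels (1996) and Tsybakov (2009, Proposition 1.12). That a small window rarely contains two observations from one subject underlies the results of Lin and Carroll (2000). Local likelihood for a log variance was studied by Yu and Jones (2004). Replacing compactness by convexity is the method of Hjort and Pollard (1993), and our scalar inequality comes from self-concordant analysis (Bach, 2010; Abeille, Faury and Calauzènes, 2021, Lemma 8). Our contributions are the shorter route and the counterexamples. No result from these works is assumed.

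Section 2 describes the models and Section 3 the estimators. Section 4 states the asymptotic results, whose proofs are in the Appendices. Section 5 gives the counterexamples, and Section 6 contains some further remarks.

## 2 Models for the mean and covariance

There are $n$ independent subjects. Subject $i$ is seen at random times $t_{i1}<\dots<t_{im_i}$ in an open interval $\mathcal T$, and $\mathcal D$ denotes the times of all subjects. Given $\mathcal D$, the response vector $y_i$ is normal with means $f(t_{ij})$ and a positive definite covariance matrix $\Sigma_i$ determined by the times of that subject. Write $v_{ij}$ for the $j$th diagonal entry of $\Sigma_i$, and $r_{ij}=y_{ij}-f(t_{ij})$.

The stationary covariance model of PYL is

$$r_{ij}=\sum_{k<j}g(t_{ij}-t_{ik})\,r_{ik}+\varepsilon_{ij},\qquad \varepsilon_{ij}\sim\mathcal N\big(0,e^{q(t_{ij})}\big),\tag{2.1}$$

where the innovations $\varepsilon_{ij}$ are independent given $\mathcal D$. Our results on the mean use neither (2.1) nor normality.

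## 3 Local polynomial estimators

Fix $t\in\mathcal T$, a kernel $K$ and a bandwidth $h$, which may differ among the three estimators. Put $u_{ij}=(t_{ij}-t)/h$. As in the proofs of PYL, each function is estimated with the other components of the model known.

### 3.1 The mean function

Let $N_i$ be the number of visits of subject $i$ in the window $[t-h,t+h]$. When discussing the mean we keep only these visits. Thus $u_i$ and $y_i$ have length $N_i$, and $y_i$ has covariance matrix $C_i$, a principal submatrix of $\Sigma_i$. For arrays $x=(x_i)$ and $z=(z_i)$ of such vectors, define

$$\langle x,z\rangle=\frac1{nh}\sum_{i=1}^n x_i'W_iz_i,\qquad W_i=K_i^{1/2}C_i^{-1}K_i^{1/2},\qquad K_i=\operatorname{diag}\{K(u_{ij})\}.$$

A polynomial $P$ is identified with the array of its values $P(u_{ij})$. The estimator is

$$\hat f(t)=\hat P(0),\qquad \hat P=\arg\min_{\deg P\le p}\,\langle y-P,\,y-P\rangle.\tag{3.1}$$

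This is the estimator (3.6) of PYL, because their Moore–Penrose inverse is $C_i^{-1}$ padded with zeros. If the minimizer is not unique, set $\hat f(t)=0$.

### 3.2 The generalized autoregressive parameter function

At a lag $\tau>0$ put $w_{ijk}=(t_{ij}-t_{ik}-\tau)/h$. The stationary form of their estimator (3.10) is $\hat g(\tau)=\hat P(0)$, where $\hat P$ minimizes

$$\sum_{i,j}e^{-q(t_{ij})}\Big[r_{ij}-\sum_{k<j}r_{ik}\,P(w_{ijk})\,\{K(w_{ijk})/h\}^{1/2}\Big]^2\tag{3.2}$$

over polynomials of degree at most $b$.

### 3.3 The innovation variance function

Here $\hat q(t)=\hat P(0)$, where $\hat P$ minimizes

$$Q(P)=\frac1{nh}\sum_{i,j}K(u_{ij})\big\{P(u_{ij})+\varepsilon_{ij}^2e^{-P(u_{ij})}\big\}\tag{3.3}$$

over polynomials of degree at most $d$. The sum runs over all visits. Since $Q$ is convex, any fixed point of the Newton–Raphson iteration (3.13) of PYL is such a minimizer.

## 4 Asymptotic properties

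We work under the following conditions.

(i) *The function $f$ has $p+1$ continuous derivatives, and $q$ is bounded and continuous.*

(ii) *The entries of all $\Sigma_i$ and $\Sigma_i^{-1}$ are bounded by one constant.*

(iii) *There are functions $\varphi$ and $v$, positive and continuous at $t$, with $\varphi$ bounded, such that for every measurable $a\ge0$,*

$$\frac1nE\sum_{i,j}a(t_{ij})=\int_{\mathcal T}a\varphi,\qquad \frac1nE\sum_{i,j}\frac{a(t_{ij})}{v_{ij}}=\int_{\mathcal T}\frac{a\varphi}{v}.$$

(iv) *The kernel is a bounded density with mean zero, finite moments of all orders and positive mass on $[-1,1]$.*

(v) *As $n\to\infty$, $h\to0$ and $nh\to\infty$.*

(vi) *Repeat visits are rare: $\sum_iE\{N_i^4I(N_i\ge2)\}=o(nh)$.*

The first identity in (iii) says that $\varphi$ is the mean rate of visits. When the errors are values of a process $\epsilon(\cdot)$, as in Theorem 1 of PYL, the second identity follows from the first with $v(s)=\operatorname{Var}\epsilon(s)$. Our form also allows $v_{ij}$ to depend on earlier visit times, as it may under (2.1). Positive mass on $[-1,1]$ is needed for (3.1) to use any data.

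Condition (vi) is not listed by PYL, but it is what justifies their neglect of off-diagonal terms. They assume bounded intensities. If intensity has its usual counting-process meaning, conditional on the past, then (vi) follows from that assumption by part (a) below. If it only means the mean rate, parts (b) and (c) give sufficient conditions, and Section 5.2 shows that their expansion can fail at a point where (vi) fails.

**PROPOSITION 4.1.** *Under (iii) and (v), condition (vi) holds*

*(a) at every $t$, if the visit processes have conditional intensities bounded by one constant;*

*(b) at every $t$, if the $m_i$ are fixed and bounded, and the pairs $(t_{ij},t_{ik})$, $j\ne k$, have uniformly bounded densities;*

*(c) at almost every $t$, if the subjects are identically distributed and $Em_1^4<\infty$.*

Proof: Given in Appendix C.

Let $\ell$ be the polynomial of degree at most $p$ such that $\int_{-1}^1\ell PK=P(0)$ whenever $\deg P\le p$. The equivalent kernel is $K^*=\ell K$ on $[-1,1]$, and zero elsewhere. Write $c_K=\int u^2K$ and $d_K=\int K^2$.

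**Theorem 1.** Assume (i)–(vi). If $p=1$ and $K$ is supported on $[-1,1]$, then

$$E\big[\{\hat f(t)-f(t)\}^2\mid\mathcal D\big]=\frac14h^4f''(t)^2c_K^2+\frac{v(t)\,d_K}{nh\,\varphi(t)}+o_p\Big(h^4+\frac1{nh}\Big).\tag{4.1}$$

For any degree $p\ge0$ and any kernel satisfying (iv), the conditional mean squared error is

$$\Big\{\frac{h^{p+1}f^{(p+1)}(t)}{(p+1)!}\int u^{p+1}K^*\Big\}^2+\frac{v(t)}{nh\,\varphi(t)}\int K^{*2}+o_p\Big(h^{2p+2}+\frac1{nh}\Big).\tag{4.2}$$

In particular $\hat f(t)\xrightarrow{P}f(t)$. This last conclusion also holds if (vi) is replaced by boundedness of the $m_i$.

Proof: Given in Appendix A.

Formula (4.1) is the expansion (4.3) of PYL.

**Theorem 2.** Assume (2.1), (i)–(v), and either (vi) or boundedness of the $m_i$. For every degree $d$, the criterion (3.3) has a minimizer with probability tending to one, and $\hat q(t)\xrightarrow{P}q(t)$.

If $\mathcal T$ or the support of $K$ is bounded, consistency also holds when the coefficients of the powers of $t_{ij}-t$ are restricted to a fixed compact set containing a vector with first entry $q(t)$.

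Proof: Given in Appendix B.

## 5 Counterexamples

In Sections 5.1 and 5.2 we take $f=0$, $g=-1$, $q=0$ and $K=\frac12I(|u|\le1)$. Model (2.1) then gives

$$y_{i1}=\varepsilon_{i1},\qquad y_{i2}=\varepsilon_{i2}-\varepsilon_{i1},\qquad y_{i3}=\varepsilon_{i3}-\varepsilon_{i2}.$$

In each example $\Sigma_i$ is a fixed matrix, and the mean rate of visits is positive, bounded and smooth on $\mathcal T$.

### 5.1 The autoregressive estimator is inconsistent

Let each subject be seen at the first two points of a unit Poisson process on $(0,\infty)$. Then $\varphi(s)=(1+s)e^{-s}$, and (i)–(vi) hold for any bandwidth satisfying (v).

Fix $\tau>0$ and put $x_i=(1,w_{i21},\dots,w_{i21}^b)'I(|w_{i21}|\le1)$. Minimizing (3.2) amounts to regressing $y_{i2}=-y_{i1}+\varepsilon_{i2}$ on $(2h)^{-1/2}y_{i1}x_i$. The matrix $G_n=(nh)^{-1}\sum_iy_{i1}^2x_ix_i'$ has entries with means tending to $e^{-\tau}\int_{-1}^1w^{k+l}dw$ and variances $O\{1/(nh)\}$, so it has a positive definite limit. Hence, with probability tending to one,

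$$\hat g(\tau)=(2h)^{1/2}(-1+\zeta_n),$$

where, given $\mathcal D$ and the $y_{i1}$, the error $\zeta_n$ has mean zero and variance $(G_n^{-1})_{11}/(nh)$. Thus $\hat g(\tau)\xrightarrow{P}0$ at every lag, although $g(\tau)=-1$. The assertion about $\hat g$ in Theorem 2 of PYL is therefore false.

### 5.2 Repeat visits can change the variance

Let the visits be at $V_i$, $2-U_i$ and $2+U_i$, with $U_i$ and $V_i$ independent and uniform on $(0,1)$. Then $\varphi=1$ on $\mathcal T=(0,3)$, and (i)–(v) hold at $t=2$ with $v(2)=2$.

Take $p=1$ and $h<1$. A binomial $(n,h)$ number $M$ of subjects have two symmetrically placed visits in the window, and the others have none. Since $C_i(1,1)'=(1,1)'$, the estimator $\hat f(2)$ is the average of these $2M$ responses. It is unbiased, with conditional variance $1/(2M)=\{1+o_p(1)\}/(2nh)$. The variance term of (4.1) is $1/(nh)$, so (4.1) fails when $nh^5\to0$.

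This design also shows that rescaling the kernel in (3.2) does not repair $\hat g$. At $\tau=5/2$ with $h<1/2$, only the pair of first and third visits receives weight. So $\hat g(\tau)$ is a linear combination of the $y_{i3}$, with coefficients depending on $\mathcal D$ and the $y_{i1}$. These coefficients are independent of the $y_{i3}$. Hence $\hat g(\tau)$ is symmetric about zero and cannot converge to $-1$.

### 5.3 Other kernels and degrees

For the Gaussian kernel, $K^*$ integrates to one over $[-1,1]$, so $\int K^{*2}\ge1/2>1/(2\sqrt\pi)=d_K$. By (4.2), formula (4.1) then fails for $p=1$ when $nh^5\to0$. For $p\ge2$ it fails when $f''(t)\ne0$ and $nh^5\to\infty$, because (4.2) is then $o_p(h^4)$.

## 6 Discussion

The proof of Theorem 1 rests on a cancellation. For a subject with one visit in the window, $C_iW_i$ is just the kernel weight of that visit. The covariances between the responses and the estimator therefore trace out the equivalent kernel, and smoothing them produces $\int K^{*2}$. The other subjects need only a crude bound.

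Although (3.2) fails, $g$ can be estimated at lags reached by the first two visits. Suppose that the subjects are identically distributed with $m_i\ge2$, and that $t_{i2}-t_{i1}$ has a density positive and continuous at $\tau$. Let $g$ be continuous, $q$ bounded and $K$ supported on $[-1,1]$, and assume (iv) and (v). Given $\mathcal D$, the variables $r_{i1}r_{i2}e^{-q(t_{i1})}$ are independent with means $g(t_{i2}-t_{i1})$, and their variances are bounded for lags near $\tau$. Their average with weights $K(w_{i21})$ has conditional bias $o(1)$ and conditional variance $O\{1/\sum_iK(w_{i21})\}=o_p(1)$, so it is consistent.

Like the proofs of PYL, ours are pointwise and treat the other model components as known. They do not cover the full backfitting algorithm or bandwidths chosen from the data.

## Appendix A. *Proof of Theorem 1*

Put $\omega=\varphi(t)/v(t)$. All integrals here are over $[-1,1]$, and all $O_p$ and $o_p$ terms are uniform in $i$. Say that an array $z$ has *profile* $a$, a bounded measurable function on $[-1,1]$, if the entries of $z_i$ are $O_p(1)N_i^2$, and $z_i=a(u_i)+o_p(1)$ when $N_i=1$.

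**LEMMA A.1.** *If $z$ has profile $a$, then $\langle P,z\rangle\xrightarrow{P}\omega\int PaK$ for every fixed polynomial $P$.*

Proof: By (iii) and (vi), $\sum_iEN_i^2=O(nh)$. For bounded measurable $F$ it follows that

$$\frac1{nh}\sum_{|u_{ij}|\le1}\frac{F(u_{ij})}{v_{ij}}\xrightarrow{P}\omega\int F.\tag{A.1}$$

Indeed the mean is $\int F(u)(\varphi/v)(t+hu)\,du$. Since $1/v_{ij}\le(\Sigma_i^{-1})_{jj}$ is bounded and the subjects are independent, the variance is $O\{(nh)^{-2}\sum_iEN_i^2\}\to0$.

By the Schur complement formula, $C_i^{-1}$ is at most the corresponding principal submatrix of $\Sigma_i^{-1}$ in the positive semidefinite order. Thus $C_i^{-1}$ and $W_i$ have bounded entries. Now compare $P(u_i)'W_iz_i$ with $\sum_j(PaK)(u_{ij})/v_{ij}$. If $N_i=1$, then $W_i$ is the scalar $K(u_{ij})/v_{ij}$ and the difference is $o_p(1)$. If $N_i\ge2$, the difference is $O_p(1)N_i^4$. By (vi) and Markov's inequality the differences sum to $o_p(nh)$, and (A.1) gives the lemma. ∎

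A polynomial is its own profile, so the matrix of $\langle\cdot,\cdot\rangle$ on $1,u,\dots,u^p$ converges to the positive definite matrix $(\omega\int u^{k+l}K)$. On an event determined by $\mathcal D$, with probability tending to one, there is therefore a unique polynomial $\ell_n$ of degree at most $p$ with

$$\langle\ell_n,P\rangle=P(0)\qquad(\deg P\le p),$$

and its coefficients converge in probability to those of $\ell/\omega$. The normal equations of (3.1) give $\hat f(t)=\langle\ell_n,\hat P\rangle=\langle\ell_n,y\rangle$. By the lemma and linearity,

$$\langle\ell_n,z\rangle\xrightarrow{P}\int K^*a\qquad\text{whenever $z$ has profile $a$.}\tag{A.2}$$

Let $h^{p+1}R_{ij}$ be the remainder at $t_{ij}$ of the degree $p$ Taylor expansion of $f$ about $t$, and let $S_i=C_iW_i\ell_n(u_i)$. Then, exactly,

$$E\{\hat f(t)\mid\mathcal D\}-f(t)=h^{p+1}\langle\ell_n,R\rangle,\qquad \operatorname{Var}\{\hat f(t)\mid\mathcal D\}=\frac{\langle\ell_n,S\rangle}{nh}.\tag{A.3}$$

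By Taylor's theorem, $R$ has profile $f^{(p+1)}(t)u^{p+1}/(p+1)!$. Each entry of $S_i$ is a sum of $N_i^2$ terms of size $O_p(1)$, and $S_i=K(u_i)\ell_n(u_i)$ when $N_i=1$. So $S$ has profile $K^*/\omega$. Applying (A.2) to (A.3) proves (4.2).

If $p=1$ and $K$ is supported on $[-1,1]$, then $\ell=1$ and $K^*=K$, which gives (4.1). Consistency follows from the conditional Chebyshev inequality.

Finally, suppose that $m_i\le m$ instead of (vi). Then $\sum_iEN_i^2=O(nh)$ still holds, and so does (A.1). Since $C_i\preceq m\operatorname{diag}(v_{ij})$, we have $\langle P,P\rangle\ge(mnh)^{-1}\sum(P^2K)(u_{ij})/v_{ij}$, and the form on the right has a positive definite limit. Hence $\ell_n$ exists with probability tending to one and has coefficients $O_p(1)$. Both brackets in (A.3) are then $O_p(1)$, which again gives consistency. ∎

## Appendix B. *Proof of Theorem 2*

We use the inequality

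$$\psi(x):=e^{-x}-1+x\ \ge\ \frac{x^2}{2+|x|}.\tag{B.1}$$

For $x\le0$ it follows from $\psi(x)\ge x^2/2$. For $x\ge0$ it says that $(2+x)e^{-x}-2+x\ge0$. This function vanishes at zero and has derivative $1-(1+x)e^{-x}\ge0$.

Let $q^\circ$ be the constant $q(t)$. For the restricted estimator, let it instead be a fixed admissible polynomial in time with $q^\circ(t)=q(t)$. In both cases $\rho=e^{q-q^\circ}$ is continuous and $\rho(t)=1$. Moreover $\rho$ is bounded on the times that receive positive weight, uniformly in $h\le1$. Given $\mathcal D$, the variables $\xi_{ij}=\varepsilon_{ij}^2e^{-q^\circ(t_{ij})}$ are independent, with means $\rho(t_{ij})$ and variances $2\rho(t_{ij})^2$.

Write $A[z]=(nh)^{-1}\sum_{i,j}K(u_{ij})z_{ij}$. For measurable $a$ of at most polynomial growth, splitting $\xi-1$ as $(\xi-\rho)+(\rho-1)$ gives

$$E\big|A[a(u)(\xi-1)]\big|\le c\Big(\frac1{nh}\int a^2K^2\Big)^{1/2}+c\int_{t+hu\in\mathcal T}|a(u)|K(u)\,|\rho(t+hu)-1|\,du\longrightarrow0,$$

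where $c$ is a constant and the limit follows from dominated convergence.

For a polynomial $\Delta(u)$ of degree at most $d$, let $\|\Delta\|$ be the sum of the absolute values of its coefficients. Apply the last display to the monomials and to their restrictions to $[-1,1]$. Use also (A.1) with $v_{ij}$ and $v$ replaced by one, which has the same proof. We obtain $\eta_n=o_p(1)$ and a constant $\kappa>0$ such that, with probability tending to one, for all $\Delta$,

$$|A[(\xi-1)\Delta]|\le\eta_n\|\Delta\|,\qquad A[\xi\Delta^2I(|u|\le1)]\ge\kappa\|\Delta\|^2.$$

Put $P^\circ(u)=q^\circ(t+hu)$. Since $\psi\ge0$ everywhere and $|\Delta(u)|\le\|\Delta\|$ on $[-1,1]$, inequality (B.1) yields

$$Q(P^\circ+\Delta)-Q(P^\circ)=A[\xi\psi(\Delta)]-A[(\xi-1)\Delta]\ \ge\ \|\Delta\|\Big(\frac{\kappa\|\Delta\|}{2+\|\Delta\|}-\eta_n\Big).$$

When $\eta_n<\kappa$, every $P$ with $Q(P)\le Q(P^\circ)$ therefore satisfies $\|P-P^\circ\|\le2\eta_n/(\kappa-\eta_n)$. So a minimizer exists, and $|\hat q(t)-q(t)|\le2\eta_n/(\kappa-\eta_n)=o_p(1)$. ∎

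## Appendix C. *Proof of Proposition 4.1*

(a) Let $L$ bound the intensities. From the start of the window, or from any visit in it, the conditional expected number of further visits in the window is at most $2Lh$. Hence $P(N_i\ge k)\le(2Lh)^k$, and $E\{N_i^4I(N_i\ge2)\}\le\sum_{k\ge2}k^4(2Lh)^k=O(h^2)$ uniformly in $i$.

(b) The $N_i$ are bounded, and a union bound over pairs gives $P(N_i\ge2)=O(h^2)$ uniformly in $i$.

(c) Let $B_k$ be the event that two visits of subject 1 are at most $1/k$ apart, and define

$$\nu_k(J)=E\big[m_1^3\,\#\{j:t_{1j}\in J\}\,I(B_k)\big].$$

These finite measures are absolutely continuous by (iii), and they decrease in $k$. Their total masses $E\{m_1^4I(B_k)\}$ tend to zero because the visit times are distinct. Their densities $\gamma_k$ thus decrease to zero almost everywhere.

For $2h\le1/k$ we have $E\{N_1^4I(N_1\ge2)\}\le\nu_k([t-h,t+h])$. By Lebesgue's differentiation theorem, for almost every $t$ and all $k$,

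$$\limsup_{h\to0}h^{-1}E\{N_1^4I(N_1\ge2)\}\le2\gamma_k(t).$$

Letting $k\to\infty$ gives (vi). ∎
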